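# A sharp threshold for spurious minimizers in nonlinear matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Grassmann formulation of nonlinear matrix recovery, in which a high-rank matrix is recovered from Gaussian measurements by minimizing the spectral tail of its degree-$d$ monomial features. We show that the landscape changes at an explicit undersampling ratio $\delta_d$, which does not depend on the variety containing the data: $\delta_2=1/5$, $\delta_3\approx0.383$, and $\delta_d\to1$. The result covers matrices with unit columns whose feature rank is small compared with the number of columns and with the ambient dimension times the stable rank. Above $\delta_d$, if the rank is suitably overestimated, there are no spurious second-order critical points, and alternating minimization converges linearly to the true matrix from every starting point. Below $\delta_d$, the true matrix is still the only global solution, but there is a spurious local minimizer behind a macroscopic barrier. Raising the degree therefore raises the sampling ratio needed for a benign landscape, although it lowers the ratio predicted by counting degrees of freedom.

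**Keywords:** nonlinear matrix recovery, nonconvex optimization, spurious local minimizers, phase transition.

## 1 Introduction

Nonlinear matrix recovery seeks a matrix $M\in\mathbb R^{n\times s}$, possibly of full rank, from fewer than $ns$ linear measurements. It uses the knowledge that the columns lie on an unknown algebraic variety. Practical methods minimize a nonconvex surrogate for the rank of a matrix of polynomial features. Their convergence theory ends at stationary points and does not say whether the output is $M$. We address this question for the formulation of Goyens, Cartis and Eftekhari [8] under dense Gaussian sampling.

**Problem description.** Fix $d\ge2$. The homogeneous monomial kernel $\langle x,y\rangle^d$ has the feature map $x\mapsto x^d:=x^{\otimes d}$, with values in the space of symmetric tensors $\mathrm{Sym}^d(\mathbb R^n)\simeq\mathbb R^N$. Put $\Phi(X)=[x_1^d,\dots,x_s^d]$ and $r_*=\operatorname{rank}\Phi(M)$. For a union of $K$ subspaces of dimension $\ell$, for instance, $r_*\le K\binom{\ell+d-1}{d}$. We observe $\mathcal A(M)$ for a linear operator $\mathcal A$.

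**Problem formulation.** Given a search rank $r\ge r_*$, the problem proposed in [8] is
$$\min\ f(X,\mathcal U):=\|\Phi(X)-\mathrm P_{\mathcal U}\Phi(X)\|_F^2\quad\text{over } X\in\mathcal L,\ \mathcal U\in\mathrm{Grass}(N,r),\tag{1.1}$$
where $\mathcal L=\{X:\mathcal A(X)=\mathcal A(M)\}$. We call $\mathcal U$ *leading* for $X$ if it minimizes $f(X,\cdot)$. The kernel version in [8] uses a subspace of $\mathbb R^s$ instead. At leading subspaces the two versions have the same values and the same gradients in $X$, so our results hold for both.

**Related work.** Ongie, Willett, Nowak and Balzano [14] introduced the variety model. By counting degrees of freedom they predicted that a sampling ratio of about $(r_*/N+r_*/s)^{1/d}$ suffices. A related count appears in [5]. Identifiability is studied in [13] for tensorized completion and in [2] for general algebraic models. In [8], Riemannian trust-region and alternating minimization methods are shown to reach critical points of (1.1). The authors point out that the quality of these points is not guaranteed. They also observe that $d=3$ recovers less well than $d=2$, and suggest ill-conditioning as the cause. None of these works shows that local optimization finds $M$.

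For low-rank recovery, the absence of spurious minimizers goes back to [1, 6]. The benefit of overestimating the rank is quantified in [17, 10], and we use the same principle. Those arguments need the measurements to be nearly isometric on low-rank matrices, whereas here $\mathcal A$ does not act on the low-rank matrix $\Phi(M)$. Landscape transitions for empirical risks have been located by the Kac–Rice method [9, 12].

Our probabilistic tool is the Gaussian min-max theorem [7, 15], used as in [11] to locate the minimizers of convex problems. To reach all critical points of a nonconvex problem, we cover the gradient by a short list of gradients of convex quadratics. This step is inspired by the low-complexity gradients of [3, 4].

**Contribution and outline of the paper.** Section 2 defines the threshold and states the main results. To our knowledge, they give the first global recovery guarantee for local optimization in the variety model, and the first proof that spurious minimizers occur in a regime where $M$ is identifiable. No assumption is made on the smoothness of the variety, the angles between its components, or the condition number of $\Phi(M)$.

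Section 3 collects properties of Gaussian measurements, and Section 4 solves a problem for a single column. Sections 5 and 6 treat the two sides of the threshold. Section 7 gives the consequences for the algorithms of [8].

**Notations.** For vectors and tensors, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. Contractions of a symmetric tensor are written $T(p)$, $T(p,v)$ and $T(x^{d-1})$. For matrices with $s$ columns, $\langle Y,Y'\rangle_s=s^{-1}\sum_j\langle y_j,y_j'\rangle$ and $\|Y\|_s=\|Y\|_F/\sqrt s$. The matrix $Y_J$ agrees with $Y$ on the columns in $J$ and is zero elsewhere. The orthogonal projector onto $\mathrm{null}(\mathcal A)$ is $\mathrm P$, and $\mathrm P^\perp=\mathrm{Id}-\mathrm P$.

To a pair $(X,\mathcal U)$ we attach $H=X-M$, $\beta=\|H\|_s$, $w_j=|x_j|^{2d-2}$ and
$$T_j=\mathrm P_{\mathcal U}x_j^d,\qquad R_j=x_j^d-T_j,\qquad \Gamma_j=R_j(x_j^{d-1}),\qquad \nu_j=\langle R_j,m_j^d\rangle.$$
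With $R=[R_j]$ and $\Gamma=[\Gamma_j]$,
$$f=s\|R\|_s^2,\qquad\nabla_Xf=2d\,\Gamma,\qquad\langle\Gamma_j,x_j\rangle=|R_j|^2,\qquad|\Gamma_j|\le|x_j|^{d-1}|R_j|.\tag{1.2}$$

## 2 The sampling threshold

The following assumptions hold throughout.

**A1.** *The columns of $M$ have unit norm. The operator $\mathcal A$ is given by a $\lfloor\delta ns\rfloor\times ns$ matrix of independent standard Gaussian entries, where $0<\delta<1$.*

**A2.** *We have $r\ge r_*$, and the number*
$$\gamma:=\frac{r\,(n+\|M\|_2^2)}{ns}$$
*is below a sufficiently small constant depending only on $d$ and $\delta$.*

Since $\|M\|_2^2\ge s/n$, we have $r\le\gamma s$, $r\le\gamma n^2$ and $1/n\le\sqrt\gamma$. For $d=2$ and a matrix of stable rank of order $n$, A2 only asks that $r$ be a small fraction of $\min(N,s)$.

Constants $c,C>0$ depend on $d$, $\delta$ and any parameters fixed in the statement at hand. The symbol $o(1)$ refers to $\gamma\to0$, uniformly in all other quantities. *With high probability* (w.h.p.) means with probability at least $1-e^{-cns}$, once $\gamma$ is small enough.

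**Definition 2.1 (Threshold).** For $0<t<1$ let $\kappa(t)=1-t^{d-1}$, and define
$$k(t)=\frac{t\,\kappa(t)^2}{1-t},\qquad\theta_d=\max_{0<t<1}k(t),\qquad\delta_d=\frac{\theta_d}{1+\theta_d}.$$
We also write $\theta=\delta/(1-\delta)$.

| $d$ | 2 | 3 | 4 | 5 | $d\to\infty$ |
|---|---|---|---|---|---|
| $\delta_d$ | $1/5$ | $0.383$ | $0.503$ | $0.585$ | $\approx1-2.46/d$ |

To see where this number comes from, follow the feasible line through $M$ and the minimum-norm solution $\mathrm P^\perp M$. Its columns look like $am_j+bg_j$, where $g_j$ is unit noise and $b=\sqrt\theta(1-a)$. A subspace of small dimension captures $(am_j)^d$ and little else. The cost per column should therefore be
$$\psi(a)=F\big(a,\sqrt\theta(1-a)\big),\qquad\text{where } F(a,b)=(a^2+b^2)^d-a^{2d}.$$
With $t=a^2/(a^2+b^2)$, differentiation gives, for $0<a<1$,
$$\psi'(a)=2d\,b\,(a^2+b^2)^{d-1}\big(\sqrt{k(t)}-\sqrt\theta\big).\tag{2.1}$$
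So $\psi$ has a local minimum in $(0,1)$ exactly when $\delta<\delta_d$. The theorems below show that this single line decides the whole landscape.

**Proposition 2.1 (Global minimizer).** *For every $\delta$, w.h.p., $f(X,\mathcal U)\ge c\|X-M\|_F^2$ for all $X\in\mathcal L$ and all $\mathcal U$. In particular, every global minimizer of (1.1) has $X=M$.*

**Theorem 2.2 (Below the threshold).** *Let $\delta<\delta_d$. With probability at least $1-C/\sqrt n$, problem (1.1) has a local minimizer $(X^\sharp,\mathcal U^\sharp)$ with $\|X^\sharp-M\|_F\ge c\|M\|_F$. Along every continuous feasible path from this point to a global minimizer, $f$ reaches $f(X^\sharp,\mathcal U^\sharp)+cs$.*

*If $\delta$ is small enough given $d$, or $d$ is large enough given $\delta$, the same barrier statement holds for the minimum-norm solution with a leading subspace.*

**Theorem 2.3 (Above the threshold).** *Let $\delta>\delta_d$ and $B\in[1,\infty]$. There is a constant $C=C(d,\delta)$ such that, if*
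$$r\ge C\,r_*\min(B^2,\,s/r)^{d-1},\tag{2.2}$$
*then w.h.p. the following holds. For every $X\in\mathbb R^{n\times s}$ with columns of norm at most $B$, and every leading $\mathcal U$,*
$$\|X-M\|_F\le C\big(\|\mathrm P\nabla_Xf(X,\mathcal U)\|_F+\operatorname{dist}(X,\mathcal L)\big).\tag{2.3}$$

Thus overestimating the rank by a constant factor removes all spurious second-order critical points with bounded columns. If $r^d\ge Cr_*s^{d-1}$, there are none anywhere.

**Case study 2.1 (Union of subspaces).** Suppose that $\|M\|_2^2=O(n)$ and take $r=\lceil\varepsilon s\rceil$ for a small constant $\varepsilon$. Then A2 holds, and so does (2.2) with $B=\infty$, as soon as $s\ge C'r_*$. This number of columns is optimal up to a constant, because $\Phi(M)$ has no linear relations among its columns unless $s>r_*$. Both theorems then apply to the same $M$ and $r$, so the threshold is sharp.

For example, take $K$ independent uniformly random subspaces of dimension $\ell$, with $K\ell\ge n$ and $s/K$ points on each. Then $\|M\|_2^2=O(\ell s/n)$ with probability tending to one. The conditions hold with $C'\binom{\ell+d-1}{d}$ points per subspace, provided $s\le n^2/\ell$. Generic matrices of this kind have full rank.

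## 3 Gaussian measurements and regular noise

We first isolate the property of Gaussian noise that we need: no small subspace of tensors interacts with it much.

Let $\mathcal V\subset\mathrm{Sym}^d(\mathbb R^n)$ have dimension at most $2r$ and an orthonormal basis $(T^i)$. The quadratic form $p\mapsto n^{-1}\sum_i|T^i(p)|^2$ has trace at most $2r/n$. Let $S=S(\mathcal V)$ be spanned by its eigenvectors with eigenvalue above $\sqrt\gamma$. Then
$$\dim S\le\frac{2r}{n\sqrt\gamma},\qquad\|\mathrm P_SM\|_s^2\le2\sqrt\gamma.\tag{3.1}$$
Define the seminorm
$$[p]_{\mathcal V}=|\mathrm P_Sp|+\sup\{|T(p,v)|:\ T\in\mathcal V,\ v\in S^\perp,\ |T|\le1,\ |v|\le1\}.$$
It satisfies $[p]_{\mathcal V}\le2|p|$. For all $T\in\mathcal V$ and $p,v\in\mathbb R^n$,
$$|T(p,v)|\le|T|\big([p]_{\mathcal V}|v|+|p|\,|\mathrm P_Sv|\big).\tag{3.2}$$

**Definition 3.1 (Regular noise).** A matrix $G$ is *regular* if its columns are unit vectors $g_j\perp m_j$ and $s^{-1}\sum_j[g_j]_{\mathcal V}^2\le C_0\sqrt\gamma$ for every such $\mathcal V$. Here $C_0$ is a large absolute constant.

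**Lemma 3.1.** *Let $\Xi\in\mathbb R^{n\times s}$ be standard Gaussian. With probability at least $1/2$, some regular $G$ satisfies $\|G-\Xi/\sqrt n\|_s\le C/\sqrt n$.*

*Proof.* See Appendix A. ∎

**Lemma 3.2.** *Let $\mathcal K$ be a deterministic subset of the unit ball of $\|\cdot\|_s$, let $\omega=\sup\{\langle G,Y\rangle_s:Y\in\mathcal K,\ G\text{ regular}\}$, and fix $\varepsilon\in(0,1)$.*

1. *If $\mathcal K$ lies on the unit sphere and $\omega\le\sqrt\delta-\varepsilon$, then w.h.p. $\|\mathrm P^\perp Y\|_s\ge\varepsilon/6$ on $\mathcal K$.*
2. *The set $\mathcal K$ has an $\varepsilon$-net of size at most $\exp(C(\omega^2+1/n)ns/\varepsilon^2)$, with $C$ absolute.*
3. *If $\omega$ is small enough given $\varepsilon$, then w.h.p. $|\langle(\mathrm P^\perp-\delta)Y,Y'\rangle_s|\le\varepsilon$ for all $Y,Y'\in\mathcal K$.*

*Proof.* By Lemma 3.1 and Gaussian concentration, $\mathcal K/\sqrt s$ has Gaussian width at most $(\omega+C/\sqrt n)\sqrt{ns}$.

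For (1), Gordon's inequality [7] bounds the expected minimum of $|\mathcal A(\cdot)|$ on a subset of the Euclidean sphere from below by $\sqrt{\delta ns}-O(1)$ minus the width. By concentration, the minimum is at least $\varepsilon\sqrt{ns}/2$ w.h.p. Also $\|\mathcal A\|_2\le3\sqrt{ns}$ w.h.p.

Part (2) is Sudakov's inequality [16]: the logarithm of the $\varepsilon$-covering number is at most $C(\text{width}/\varepsilon)^2$.

For (3), a fixed pair violates the bound $\varepsilon/2$ with probability at most $4e^{-c\varepsilon^2ns}$, by concentration of random projections. Take a union bound over an $\varepsilon/10$-net. ∎

Unit matrices supported on at most $\varepsilon_0s$ columns have $\omega\le\sqrt{\varepsilon_0}$. By part (3), $\mathrm P$ is bounded below on them when $\varepsilon_0=\varepsilon_0(\delta)$ is small. Hence, w.h.p.,
$$\|Y\|_s\le C\big(\|\mathrm PY\|_s+\|Y_J\|_s\big)\quad\text{for all }Y\text{ and all }J\text{ with }|J^c|\le\varepsilon_0s.\tag{3.3}$$

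**Lemma 3.3 (Cost of a column).** *Let $G$ be regular and $(X,\mathcal U)$ arbitrary. Put $a_j=\langle x_j,m_j\rangle$ and $b_j=\langle x_j,g_j\rangle$. For all but $o(s)$ indices,*
$$|R_j|\ge F(a_j,b_j)^{1/2}-o(1)\,|x_j^d-m_j^d|.$$

*Proof.* Take $\mathcal V=\mathcal U+\operatorname{range}\Phi(M)$. By regularity and (3.1), $[g_j]_{\mathcal V}+|\mathrm P_Sm_j|\le\gamma^{1/8}$ for all but $o(s)$ indices. Fix such an index.

Let $\Pi$ project onto the span of the symmetrized tensors $m_j^{d-i}\otimes g_j^i$, $1\le i\le d$. By (3.2), $|\Pi D|=o(1)|D|$ for $D\in\mathcal V$. Now $R_j=(x_j^d-m_j^d)-D_j$ with $D_j=T_j-m_j^d\in\mathcal V$. The claim follows from $|\Pi(x_j^d-m_j^d)|^2=F(a_j,b_j)$ and $|D_j|\le|R_j|+|x_j^d-m_j^d|$. ∎

**Lemma 3.4 (Growth).** *W.h.p., every pair with $\|\mathrm P^\perp H\|_s<\sqrt\delta\beta/12$ satisfies*
$$\|R\|_s\ge c\,\beta(1+\beta)^{d-1}.$$

*Proof.* Suppose that $\langle G,H\rangle_s\ge\sqrt\delta\beta/2$ for some regular $G$. By the Cauchy–Schwarz and Markov inequalities, at least $\delta s/32$ columns have $b_j\ge\sqrt\delta\beta/4$ and $|h_j|\le C\beta$.

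On these columns $a_j^2+b_j^2\ge c(1+\beta)^2$: use $a_j\ge1/2$ when $\beta$ is small, and the bound on $b_j$ otherwise. Also $F(a,b)\ge b^2(a^2+b^2)^{d-1}$ and $|x_j^d-m_j^d|\le C\beta(1+\beta)^{d-1}$. Lemma 3.3 now gives the stated bound.

The directions $H/\beta$ for which the bound fails therefore form a deterministic set with $\omega\le\sqrt\delta/2$. Apply Lemma 3.2(1). ∎

This proves Proposition 2.1.

## 4 The single-column problem

This section is deterministic. Set $\tau_2=0.031$, $\tau_d=0.08$ for $d\ge3$, and
$$\lambda_d=(2d-1)\Big(1+\frac1{2d-2}\Big)^{2d-2}\delta_d^{\,2d-1},\qquad\zeta_d=\frac{2d-1}{15}.$$

**Lemma 4.1.** *We have $\theta_d\ge\zeta_d>\tau_d$, $\lambda_d>\tau_d$ and $\lambda_d\ge\zeta_d(1-1/d)^{2d-2}$. Moreover,*
$$\nabla^2F(a,b)/(2d)\succeq-\zeta_d(a^2+b^2)^{d-1}I.$$

*Proof.* See Appendix B. ∎

**Lemma 4.2 (Transverse directions).** *Let $u=am+v$ with $|m|=1$ and $v\perp m$. Let $R$ be a symmetric tensor with $|R|^2\le\langle R,u^d\rangle$. Then*
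$$\langle R(u^{d-1}),v\rangle\ge-\tau_d|u|^{2d-2}|v|^2-|a|^d|\langle R,m^d\rangle|.$$

*Proof.* Assume $v\ne0$ and put $t=a^2/|u|^2$. Write $u^d=\sum_iE_i$, where $E_i$ has degree $i$ in $v$. These tensors are orthogonal, with $|E_i|^2=|u|^{2d}\binom di(1-t)^it^{d-i}$.

Let $E=\sum_{i\ge1}E_i$, $E'=\sum_iiE_i$ and $q=|E'|/|E|\le d$. Then $d\langle R(u^{d-1}),v\rangle=\langle R,E'\rangle$. The hypothesis gives
$$-\langle R,E'\rangle\le\langle R,qE-E'\rangle-q|R|^2+qa^d\langle R,m^d\rangle\le\frac{|qE-E'|^2}{4q}+d|a|^d|\langle R,m^d\rangle|.$$
By the first two moments of the binomial law,
$$\frac{|qE-E'|^2}{4q}=\frac{|E||E'|-\langle E,E'\rangle}2=d|u|^{2d-2}|v|^2\,\frac{\sqrt A-1}2,\qquad A=1-t^d+\frac1d\sum_{i=1}^dt^i.$$
For $d=2$ we have $A\le9/8$. In general, with $y=t^d$,
$$\frac1d\sum_{i=1}^dt^i\le\int_0^1y^z\,dz\le\frac{1+2\sqrt y+y}4,$$
so $A\le4/3$. In both cases $(\sqrt A-1)/2\le\tau_d$. ∎

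**Lemma 4.3 (A column without noise).** *Let $\delta>\delta_d$ and $\xi_j=\Gamma_j+\theta h_j$. For every pair $(X,\mathcal U)$ and every $j$,*
$$|h_j|^2\le C\big(|\xi_j|^2+|\nu_j|\mathbf 1_{\{|x_j|\le2\}}\big).$$

*Proof.* Drop the index. By (1.2), $\langle\xi,x\rangle\ge\theta|x|(|x|-1)$, so $|x|\le1+|\xi|/\theta$. This proves the claim when $|\xi|$ exceeds a small constant.

Otherwise $w\le2$. Write $x=am+v$ with $v\perp m$. Lemma 4.2 gives $\langle\xi,v\rangle\ge(\theta-2\tau_d)|v|^2-C|\nu|$. Since $\theta>1/4$, we get $|v|^2\le C(|\xi|^2+|\nu|)$. Finally,
$$|R|^2=\langle R,x^d-a^dm^d\rangle+a^d\nu\le C|R||v|+C|\nu|,\qquad\theta|h|\le|\xi|+C|R|.\qquad∎$$

We now add noise. Fix $\lambda,\sigma>0$. A *solution* consists of orthonormal vectors $m,g$, a vector $x$ and a symmetric tensor $T$, in any Euclidean space, such that
$$\begin{gathered}|T|^2\le\langle T,x^d\rangle,\qquad\langle T,m^d\rangle=\langle x,m\rangle^d,\qquad T(g)=0,\\ \Gamma:=|x|^{2d-2}x-T(x^{d-1})=\lambda(m+\sigma g-x).\end{gathered}\tag{4.1}$$
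Section 6 shows that most columns of a critical point nearly solve (4.1), with common $\lambda$ and $\sigma$. The system can have several solutions, so we must compare different ones.

**Proposition 4.4.** *If some solution has $\langle x,g\rangle>\delta_d\sigma$, then every solution has $\langle\Gamma,x-m\rangle>0$.*

*Proof.* *Reduction to the plane.* For any solution write $x=u+bg$ and $u=am+v$, with $v\perp m,g$. Put $w=|x|^{2d-2}$ and $R=u^d-T$. Then $|R|^2\le\langle R,u^d\rangle$ and $\langle R,m^d\rangle=0$. The last equation of (4.1) splits into
$$b=\pi\sigma\ \text{ with }\ \pi=\frac{\lambda}{\lambda+w},\qquad R(u^{d-1})+(\lambda+w-|u|^{2d-2})u=\lambda m.$$
Pairing the second equation with $u$ gives $|u|\le1$. Pairing it with $v$ and using Lemma 4.2 gives $v=0$ whenever $\lambda>\tau_d\min(1,w)$. In that case $R=0$, and
$$(\lambda+w-a^{2d-2})a=\lambda,\qquad0<a<1.\tag{4.2}$$
Hence $(a,b)$ is a critical point of
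$$\mathcal J(a,b)=\frac{F(a,b)}{2d}+\frac\lambda2\big((a-1)^2+(b-\sigma)^2\big).$$
By Lemma 4.1, $\mathcal J$ is strictly convex on the disc $\mathcal D=\{\zeta_d(a^2+b^2)^{d-1}<\lambda\}$.

*The first solution.* It has $\pi>\delta_d$, that is, $\lambda>\theta_dw$. So it satisfies (4.2) and lies in $\mathcal D$. Equation (4.2) reads
$$\frac1\pi=\frac1a+\frac{a^{2d-2}}\lambda.$$
Split $1/a$ into $2d-2$ equal parts and apply the inequality of arithmetic and geometric means. This gives $\lambda\ge\pi^{2d-1}(2d-1)^{2d-1}/(2d-2)^{2d-2}>\lambda_d$. Since $\lambda_d>\tau_d$, every solution satisfies (4.2).

*A second solution.* Suppose that a solution has $\langle\Gamma,x-m\rangle\le0$. With $t=a^2/|x|^2$ we have $\Gamma=w(a\kappa(t)m+bg)$. The inequality becomes $b^2\le a\kappa(t)(1-a)$, and it has two consequences. First,
$$\frac\lambda w=\frac{a\kappa(t)}{1-a}\le\frac{a^2\kappa(t)^2}{b^2}=k(t)\le\theta_d,$$
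so $(a,b)$ differs from the point given by the first solution. Second, writing $t=e^{-2y}$,
$$|x|\le\frac{\sqrt t\,(1-t^{d-1})}{1-t^d}=\frac{\sinh((d-1)y)}{\sinh(dy)}\le1-\frac1d.$$
By Lemma 4.1 and $\lambda>\lambda_d$, this point also lies in $\mathcal D$. A strictly convex function cannot have two critical points. ∎

## 5 Spurious minimizers below the threshold

We show that, on a suitable sphere around $M$, no feasible point is much cheaper than the line of Section 2.

**Lemma 5.1.** *Let $a_1,b_1>0$, $w=(a_1^2+b_1^2)^{d-1}$ and $t=a_1^2/(a_1^2+b_1^2)$. Put*
$$\chi=\tfrac32(1-t)\ \text{ if }d=2,\qquad\chi=2-\tfrac2d(1+t+\dots+t^{d-1})\ \text{ if }d\ge3.$$
*For $a=a_1+\Delta_a\ge0$ and $b=b_1+\Delta_b\ge0$, the value $F(a,b)$ exceeds the tangent plane of $F$ at $(a_1,b_1)$ by at least*
$$dw\big(2\sqrt{k(t)}\,\Delta_a\Delta_b+\chi\Delta_b^2\big).$$
*If $\kappa(t)>1/2$, then $k(t)+\chi>1$.*

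*Proof.* By homogeneity assume $a_1^2+b_1^2=1$. For $d=2$ the excess equals
$$2(ab-a_1b_1)^2+4a_1b_1\Delta_a\Delta_b+(b^2-b_1^2)^2+2b_1^2\Delta_b^2\ \ge\ 4a_1b_1\Delta_a\Delta_b+3b_1^2\Delta_b^2,$$
and $k+\chi-1=(\kappa-\frac12)(2-\kappa)$.

Let $d\ge3$. For orthonormal $m,g$ we have $F(a,b)=|(am+bg)^d-(am)^d|^2$. The inequality $|Y|^2\ge2\langle Y,Y_1\rangle-|Y_1|^2$ gives
$$F(a,b)\ge2d\,b_1b\,\mathcal I(a,b)-F(a_1,b_1),\qquad\mathcal I(a,b)=\int_0^1(aa_1+zbb_1)^{d-1}dz,$$
with equality at $(a_1,b_1)$.

The function $\mathcal I$ is convex on the quadrant, so we may replace it by its tangent plane. At $(a_1,b_1)$ we have $\mathcal I=(1-t^d)/(d(1-t))$, $b_1\partial_a\mathcal I=\sqrt k$ and $b_1\partial_b\mathcal I=1-\mathcal I=\chi/2$. The result is a quadratic minorant that touches $F$ at $(a_1,b_1)$ and has the stated second-order part.

By convexity of the integrand, $\mathcal I(a_1,b_1)\le(1+t^{d-1})/2$, so $\chi\ge\kappa$. Also $\kappa\ge2(1-t)t^{d-2}$. If $\kappa>1/2$, it follows that $k>t^{d-1}=1-\kappa$. ∎

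*Proof of Theorem 2.2.* For $a_1\in(0,1)$ let $b_1=\sqrt\theta(1-a_1)$, and use the notation of Lemma 5.1. Call $a_1$ *admissible* if $\vartheta:=\sqrt{\theta k(t)}$ satisfies $\vartheta(\vartheta+\chi)\ge k(t)$. Fix a small $\varepsilon>0$.

*Step 1: a barrier.* Let $a_1$ be admissible, and put $\rho^2=(1-a_1)^2+b_1^2=b_1^2/\delta$. With $\mu=\vartheta w$ and $\mu'=(w+\mu)b_1$, define
$$\mathcal M(a,b)=F(a,b)/d+\mu\big((1-a)^2+b^2\big)-2\mu'b.$$
The point $(a_1,b_1)$ is stationary for $\mathcal M$. By Lemma 5.1 and admissibility it is a minimizer on the quadrant. It is then a minimizer on $\mathbb R^2$, since $\mathcal M(|a|,|b|)\le\mathcal M(a,b)$.

Let $G$ be regular and $\|H\|_s=\rho$. We claim that all but $o(s)$ columns satisfy
$$|R_j|^2/d+\mu|h_j|^2-2\mu'\langle g_j,h_j\rangle\ge\mathcal M(a_1,b_1)-o(1).$$
This is immediate when $|h_j|$ exceeds a large constant, and it follows from Lemma 3.3 otherwise. On the remaining columns the left side is at least $-C$. Averaging gives
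$$\frac{f(X,\mathcal U)}{ds}-2\mu'\langle G,H\rangle_s\ge\frac{\psi(a_1)}d-2\mu'\sqrt\delta\,\rho-o(1).$$
The directions $H/\rho$ for which $f\le s(\psi(a_1)-\varepsilon)$ for some $\mathcal U$ thus have $\omega\le\sqrt\delta-c\varepsilon$. By Lemma 3.2(1), w.h.p.,
$$f(X,\mathcal U)>s(\psi(a_1)-\varepsilon)\quad\text{for all }\mathcal U\text{ and all }X\in\mathcal L\text{ with }\|X-M\|_s=\rho.\tag{5.1}$$

*Step 2: a point beyond the barrier.* For $0<a_0<a_1$ let $X^0=M-\frac{1-a_0}{1-\delta}\mathrm PM\in\mathcal L$. By rotation invariance,
$$\mathrm PM=(1-\delta')M-\sqrt{\delta'(1-\delta')}\,G',$$
where $\delta'=\|\mathrm P^\perp M\|_s^2$ and $G'$ is uniform on the $\|\cdot\|_s$-unit sphere of $M^\perp$. The variables $\delta'-\delta$, $|g_j'|-1$ and $\langle g_j',m_j\rangle$ are $O(n^{-1/2})$ in every fixed $L^p$ norm.

Choosing $\mathcal U\supset\operatorname{range}\Phi(M)$ gives $f\le\sum_j(|x_j|^{2d}-\langle x_j,m_j\rangle^{2d})$. By Markov's inequality, with probability at least $1-C/\sqrt n$,
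$$\|X^0-M\|_s>\rho,\qquad\min_{\mathcal U}f(X^0,\mathcal U)\le s(\psi(a_0)+\varepsilon).$$

Suppose that $\psi(a_0)<\psi(a_1)$, and take $\varepsilon$ to be a third of the difference. By Proposition 2.1, $f$ attains its minimum over the feasible pairs with $\|X-M\|_s\ge\rho$. By (5.1) the minimizer is not on the boundary, so it is a local minimizer of (1.1). Every path from it, or from $X^0$, to $M$ crosses the sphere in (5.1).

*Step 3: choice of $a_0$ and $a_1$.* At a maximizer $t_*$ of $k$, stationarity gives
$$\kappa=2(d-1)(1-t_*)t_*^{d-1}\ge2\kappa(1-\kappa),$$
so $\kappa(t_*)\ge1/2$. Since $\theta<\theta_d$, the number $t_0=\inf\{t:k(t)>\theta\}$ satisfies $0<t_0<t_*$, $k(t_0)=\theta$ and $\kappa(t_0)>1/2$.

Along the line $b=\sqrt\theta(1-a)$, the ratio $t$ increases with $a$. Let $a_0$ correspond to $t_0$. There $\vartheta=k$, so the admissibility inequality is strict by Lemma 5.1. Every $a_1$ slightly above $a_0$ is therefore admissible. As $k$ is a polynomial, $k>\theta$ just above $t_0$, and (2.1) gives $\psi(a_1)>\psi(a_0)$.

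*Step 4: the minimum-norm solution.* This is $X^0$ with $a_0=\delta$. Note that
$$\psi(a)=\Big(\delta+\frac{(a-\delta)^2}{1-\delta}\Big)^d-a^{2d},$$
and that $a_1$ is admissible if $\chi\theta(1-a_1)/a_1\ge1$.

For fixed $d$ and $\delta\to0$, take $a_1=1.2\,\delta$. The limit of $\chi$ is at least $4/3$, and $\psi(a_1)-\psi(\delta)\ge c\delta^{d+1}-C\delta^{2d}>0$ with $c,C$ depending only on $d$.

For fixed $\delta$ and $d\to\infty$, take $a_1\in(\delta,\sqrt\delta)$ with $\theta(1-a_1)/a_1>1/2$. Then $\chi\to2$, and eventually $\psi(a_1)>\delta^d>\psi(\delta)$. ∎

## 6 Global error bound above the threshold

Throughout this section $\delta>\delta_d$.

### 6.1 Comparison with convex quadratics

The next two lemmas are proved in Appendix C. The first says that the gradient always agrees approximately with that of a convex quadratic from a short list.

**Lemma 6.1 (Linearization).** *Fix $D\ge1$ and $\eta>0$. There is a deterministic list of $e^{o(ns)}$ pairs $(W,Y)$ with the following property. Each $W$ acts columnwise by matrices $W_j\succeq0$. For every $(X,\mathcal U)$ with $\max_j|x_j|\le D$, some pair in the list satisfies*
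$$\|\Gamma-WX-Y\|_s\le\eta\qquad\text{and}\qquad W_j\preceq d(w_j+1)I\ \text{ for all }j.$$

The second describes the approximate solutions of a convex quadratic problem on $\mathrm{null}(\mathcal A)$. Its constants do not depend on the quadratic.

**Lemma 6.2.** *Fix $K\ge1$ and $\varepsilon\in(0,1)$, and let $K'=2K/(1-\sqrt\delta)$. There is $\eta>0$ such that, for small $\gamma$ and any deterministic $W\succeq0$ and $Y$, the following holds with probability at least $1-e^{-\eta ns}$. Whenever $1/K\le\|H\|_s\le K$, $\|V\|_s\le K$ and*
$$\max\big(\|V-WH-Y\|_s,\ \|\mathrm P^\perp H\|_s,\ \|\mathrm PV\|_s\big)\le\eta,$$
*there are a regular $G$ and $\mu\in[0,K']$ with*
$$\big\|(\mathrm{Id}+W)^{-1/2}\big(V-\mu(G-\sqrt\delta\,H/\|H\|_s)\big)\big\|_s\le\varepsilon.$$

### 6.2 Nearly critical points

Call $(X,\mathcal U)$ *$\eta$-critical* if $\mathcal U$ is leading, $\beta>0$ and
$$\|\mathrm P^\perp H\|_s\le\eta\beta,\qquad\|\mathrm P\Gamma\|_s\le\eta\beta.$$
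Such a pair satisfies
$$|\langle\Gamma,H\rangle_s|\le\eta\beta(\beta+\|\Gamma\|_s).\tag{6.1}$$
Call it *$\eta$-spurious* if, in addition,
$$\sqrt{r_*}\,\|R\|_2\le\eta\|H\|_F.\tag{6.2}$$
We work on the events of (3.3) and Lemma 3.4, with $\eta$ small.

**Lemma 6.3 (A priori bounds).** *The following hold with constants independent of $\eta$.*

1. *An $\eta$-critical pair has $\beta\le C$ and $c\beta^2\le\|\Gamma\|_s\le C$.*
2. *If the constant in (2.2) is large enough given $\eta$, every $\eta$-critical pair with columns bounded by $B$ is $\eta$-spurious.*
3. *Fix $D$ and let $J=\{j:|x_j|\le D\}$. An $\eta$-spurious pair has $\|R_J\|_s\le C\beta$ and $s^{-1}\sum_{j\in J}|\nu_j|\le C\eta\beta^2$.*

*Proof.* (1) Apply (3.3) to $\Gamma$ with $J=\{j:|h_j|\le\beta/\sqrt{\varepsilon_0}\}$. With (1.2) and Lemma 3.4, this gives $\|\Gamma\|_s\le C(1+\beta)^{d-1}\|R\|_s$. By (6.1),
$$\|R\|_s^2=\langle\Gamma,X\rangle_s\le\eta\beta^2+(1+\eta\beta)\|\Gamma\|_s.$$
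Hence $\|R\|_s\le C(1+\eta\beta)(1+\beta)^{d-1}$. Comparison with Lemma 3.4 bounds $\beta$, and then $\|\Gamma\|_s$. Finally, $c\beta^2\le\|R\|_s^2\le(1+\beta)\|\Gamma\|_s$.

(2) Fewer than $r/2$ columns have $|h_j|^2>2\|H\|_F^2/r$. By (1), the others satisfy $|x_j|^2\le C\min(B^2,s/r)$. Thus $\Phi(X)$ is the sum of a matrix of rank at most $r_*+r/2\le3r/4$ and a matrix of squared Frobenius norm at most $C\min(B^2,s/r)^{d-1}\|H\|_F^2$. By Weyl's inequality,
$$\|R\|_2^2=\sigma_{r+1}(\Phi(X))^2\le\frac Cr\min(B^2,s/r)^{d-1}\|H\|_F^2.$$

(3) Let $\Lambda$ be diagonal with entries $\operatorname{sign}(\nu_j)\mathbf 1_{\{j\in J\}}$. The matrix $Z=(\mathrm{Id}-\mathrm P_{\mathcal U})\Phi(M)\Lambda$ has rank at most $r_*$, and $\|Z\|_s\le\|R_J\|_s+C\beta$. By (6.2),
$$s^{-1}\sum_{j\in J}|\nu_j|=\langle R,Z\rangle_s\le\eta\beta\big(\|R_J\|_s+C\beta\big).$$
On $J$ we also have $|R_j|^2=\langle R_j,x_j^d-m_j^d\rangle+\nu_j\le C|R_j||h_j|+|\nu_j|$. Summing gives both claims. ∎

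**Lemma 6.4 (Small errors).** *There are $\beta_0,\eta>0$ such that, w.h.p., no $\eta$-spurious pair has $\beta\le\beta_0$.*

*Proof.* Choose $\varepsilon$ small, then $\omega\le\varepsilon$ small enough for the use of Lemma 3.2(3) below. Put $\beta_0=\omega^2$ and $\eta=\varepsilon^2$. The constants in the estimates do not depend on these choices.

Suppose that such a pair exists. Let $J=\{j:|h_j|\le\omega\}$, so that $|J^c|\le\omega^2s$. Lemma 6.3(3) and (3.3) give $\|R_J\|_s+\|\Gamma\|_s\le C\beta$.

Use $\mathcal V$ and $D_j$ from the proof of Lemma 3.3. For $j\in J$,
$$\Gamma_j=\langle x_j,m_j\rangle^{d-1}x_j-m_j-D_j(m_j^{d-1})+O(\omega|R_j|),\qquad|D_j|\le C(|h_j|+|R_j|).$$
For regular $G$, (3.2) therefore gives
$$|\langle g_j,h_j-\Gamma_j\rangle|\le C\big(\omega+[g_j]_{\mathcal V}+|\mathrm P_Sm_j|\big)(|h_j|+|R_j|).$$
It follows that $(H-\Gamma)/\beta$ belongs to the deterministic set
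$$\mathcal K=\{Y:\|Y\|_s\le C,\ |\langle G,Y\rangle_s|\le C\omega\text{ for all regular }G\}.$$
This set also contains the unit matrices supported on $J^c$.

Put $\xi=\Gamma+\theta H$. Then
$$(\mathrm P^\perp-\delta)(H-\Gamma)=-(1-\delta)\xi+\mathrm P^\perp H+\mathrm P\Gamma.$$
By Lemma 3.2(3), $|\langle\xi,Y\rangle_s|\le C\varepsilon\beta$ for all $Y\in\mathcal K$. Test first with matrices supported on $J^c$, and then with $(H-\Gamma)/\beta$. Using (6.1), we obtain
$$\|\xi_{J^c}\|_s\le C\varepsilon\beta,\qquad\|\Gamma\|_s^2\ge(\theta-C\varepsilon)\beta^2.\tag{6.3}$$
Lemmas 4.3 and 6.3(3) now give $\|H_{J^c}\|_s+\|\Gamma_{J^c}\|_s\le C\varepsilon\beta$.

On $J$, expanding $m_j^d=(x_j-h_j)^d$ yields
$$d\langle\Gamma_j,h_j\rangle=|R_j|^2-\nu_j+O(\omega|R_j||h_j|).$$
Summing and using (6.1) gives $\|R_J\|_s^2\le C\varepsilon\beta^2$. Hence $\|\Gamma\|_s^2\le C\varepsilon\beta^2$, which contradicts (6.3). ∎

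**Lemma 6.5 (Decoupling of the columns).** *For every $\varepsilon>0$ there is $\eta>0$ such that w.h.p. the following holds. For every $\eta$-critical pair with $\beta\ge\beta_0$, there are a regular $G$ and $\lambda,\sigma\in[c,C]$ with*
$$\Gamma+\lambda H=\lambda\sigma G+E,\qquad\|E\|_s\le C\varepsilon,\qquad|\langle G,H\rangle_s-\delta\sigma|\le C\varepsilon.\tag{6.4}$$
*The constants $c,C$ in these bounds do not depend on $\varepsilon$.*

*Proof.* We may assume that $\varepsilon$ is small. By Lemma 6.3(1), both $\beta$ and $\|\Gamma\|_s$ lie in $[1/K,K]$ for a constant $K$. At most $Cs/D^2$ columns of $X$ have norm above $D$.

We choose levels $D_0<D_1<\dots<D_q$, where $D_0=1/\varepsilon$ and $q=\lceil\varepsilon^{-2}\rceil$. Given $D_i$, let $\eta_i$ be provided by Lemma 6.2 for the accuracy
$$\varepsilon_i=\varepsilon\big(1+d(D_i^{2d-2}+1)\big)^{-1/2}.$$
By Lemma 3.2(2), we can take $D_{i+1}$ so large that the matrices of norm at most $K+d(K+1)$ supported on at most $Cs/D_{i+1}^2$ columns have an $\eta_i/2$-net of size at most $e^{\eta_ins/2}$.

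Set the columns of $X$ of norm above $D_{i+1}$ to zero, and apply Lemma 6.1 with accuracy $\eta_i/2$. On those columns $W_j\preceq dI$, so restoring them changes $\Gamma-WX$ by a matrix covered by the net. Thus $\Gamma$ is within $\eta_i$ of $WH+Y$ for one of $e^{(\eta_i/2+o(1))ns}$ deterministic pairs $(W,Y)$. By a union bound, w.h.p. Lemma 6.2 holds for all of these pairs and all $i<q$. Take $\eta\le\min(\varepsilon^2,\min_i\eta_i/K)$.

For a given pair, one of the $q$ disjoint bands $I=\{j:D_i<|x_j|\le D_{i+1}\}$ has $\|H_I\|_s+\|\Gamma_I\|_s\le C\varepsilon$. Apply Lemma 6.2 at this level with $V=\Gamma$. Outside $I$ we have $W_j\preceq d(D_i^{2d-2}+1)I$. On $I$ we have $\|G_I\|_s\le C\varepsilon$. Hence
$$\|\Gamma-\mu(G-\sqrt\delta H/\beta)\|_s\le C\varepsilon.$$
Since $\|\Gamma\|_s\ge1/K$, we have $\mu\ge c$. Put $\sigma=\beta/\sqrt\delta$ and $\lambda=\mu/\sigma$. The last assertion in (6.4) follows by pairing with $H$ and using (6.1). ∎

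### 6.3 Proof of Theorem 2.3

A pair violating (2.3) with a large constant is $\eta$-critical. By Lemmas 6.3(2) and 6.4, it suffices to exclude $\eta$-spurious pairs with $\beta\ge\beta_0$. Take such a pair, with $\eta\le\varepsilon^2$ so small that (6.4) holds. Let $S=S(\mathcal U)$.

*Step 1: $X$ has little mass in $S$.* Let $\Theta$ apply $\mathrm P_S$ to the last tensor factor. Since $\mathcal U$ is leading, $\sum_jT_jR_j^\top=0$. Therefore
$$\sum_j\langle\Gamma_j,\mathrm P_Sx_j\rangle=\sum_j\langle R_j,\Theta(T_j+R_j)\rangle=\sum_j\langle R_j,\Theta R_j\rangle\ge0.$$
Pairing (6.4) with $\mathrm P_SX$ gives, for small $\gamma$,
$$\|\mathrm P_SX\|_s\le\|\mathrm P_SM\|_s+\sigma\|\mathrm P_SG\|_s+C\varepsilon\le C'\varepsilon.$$

*Step 2: two typical columns.* Pairing column $j$ of (6.4) with $x_j$ and using (1.2) gives
$$|x_j|+|\Gamma_j|\le C(1+|E_j|).\tag{6.5}$$
Call $j$ *typical* if each of $|E_j|$, $|\mathrm P_Sx_j|$, $|\mathrm P_Sm_j|$, $[g_j]_{\mathcal U}$ and $|\nu_j|$ is at most $\sqrt\varepsilon$. By Markov's inequality, Step 1 and Lemma 6.3(3), all but $C\varepsilon s$ indices are typical.

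By (6.5), the other indices contribute $O(\varepsilon)$ to $\langle G,H\rangle_s$ and to $\langle\Gamma,H\rangle_s$. By (6.4) and (6.1), there are then typical indices $i,j$ with
$$\langle x_i,g_i\rangle\ge\delta\sigma-C\varepsilon,\qquad\langle\Gamma_j,x_j-m_j\rangle\le C\varepsilon.\tag{6.6}$$

*Step 3: compactness.* For a typical column, restrict the tensor $T$ to $\operatorname{span}(m,g,x)$, and project $\Gamma$ onto this span. The restriction satisfies $|T|^2\le\langle T,x^d\rangle$. By (3.2) and (6.4), it satisfies the other relations in (4.1) up to $O(\sqrt\varepsilon)$.

These data are bounded and live in dimension at most three. If (6.6) could occur for arbitrarily small $\varepsilon$, a subsequence would converge, with $\lambda,\sigma\in[c,C]$. After restricting to the span of the limiting vectors, we would have two solutions of (4.1) with the same $\lambda$ and $\sigma$. One would satisfy $\langle x,g\rangle\ge\delta\sigma>\delta_d\sigma$, and the other $\langle\Gamma,x-m\rangle\le0$. This contradicts Proposition 4.4.

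So (6.6) is impossible for some $\varepsilon=\varepsilon(d,\delta)>0$. We fix this $\varepsilon$, then $\eta$, and finally the constants in (2.2), (2.3) and A2. ∎

## 7 Convergence of the algorithms

The alternating scheme [8, Algorithm 4] takes a projected gradient step in $X$ with Armijo backtracking, and then replaces $\mathcal U$ by a leading subspace.

**Corollary 7.1 (Global recovery).** *Let $\delta>\delta_d$ and $r^d\ge Cr_*s^{d-1}$. W.h.p. the following hold.*

1. *Every second-order critical point of (1.1) has $X=M$.*
2. *From any $X_0\in\mathcal L$ with leading $\mathcal U_0$ and cost $f_0$, the alternating scheme satisfies*
$$\|X_i-M\|_F^2\le Cf_0\exp\big(-c\,i\,(1+f_0)^{-C}\big).$$
*Here the constants also depend on the line search parameters.*
3. *If the data are $\mathcal A(M)+e$, every second-order critical point satisfies $\|X-M\|_F\le C\|\mathcal A^\dagger e\|_F$.*

*Proof.* At a critical point, $\mathcal U$ is invariant under $\Phi(X)\Phi(X)^\top$. If it is not leading, rotating one of its eigenvectors towards an omitted eigenvector with larger eigenvalue gives negative curvature. So (1) and (3) follow from (2.3).

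For (2), let $f_i$ be the cost at iteration $i$. Since $f_i\le f_0$, Proposition 2.1 bounds the columns of the iterates by $D=C(1+f_0)^{1/2}$. The gradients, and hence the columns of all trial points, are bounded by $CD^d$. The Hessian in $X$ is block diagonal, so the Armijo steps are at least $cD^{-2d^2}$. By (2.3),
$$f_i\le\|\Phi(X_i)-\Phi(M)\|_F^2\le CD^{2d}\|\mathrm P\nabla_Xf(X_i,\mathcal U_i)\|_F^2.$$
The Armijo condition gives $f_{i+1}\le(1-cD^{-2d^2-2d})f_i$. Apply Proposition 2.1 again. ∎

Sublevel sets are compact by Proposition 2.1. Part (1) therefore also shows that the output of the trust-region method of [8], run with the exact Hessian, tends to $M$ as its first- and second-order tolerances tend to zero.

## 8 Conclusion

Under A1 and A2, the global minimizer of the Grassmann formulation is correct at every fixed sampling ratio. With a suitably overestimated rank, the landscape is benign above $\delta_d$ and has spurious minimizers below it. The threshold is independent of the variety and increases to one with the degree. This gives a mechanism, unrelated to conditioning, by which higher degrees can perform worse.

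Several cases remain open. We have not treated entry sampling, inhomogeneous or Gaussian kernels, or columns of very different norms, so the theorems do not apply literally to the experiments of [8]. Theorem 2.3 does not cover $r=r_*$, although Theorem 2.2 does. For $d\ge3$, A2 restricts the rank to a small multiple of $n^2$ rather than of $N$. Below the threshold, we do not claim that every initialization fails.

## A Proofs for Section 3

We use a form of the little Grothendieck inequality. For vectors $y_j$ and a linear map $\mathcal N$,
$$\sum_j|\mathcal Ny_j|\le2\|\mathcal N\|_F\max_{\epsilon\in\{\pm1\}^s}\Big|\sum_j\epsilon_jy_j\Big|.\tag{A.1}$$
Indeed, for a standard Gaussian vector $z$, the left side equals $\sqrt{\pi/2}\,\mathbb E\sum_j|\langle y_j,\mathcal N^\top z\rangle|$, and $\mathbb E|\mathcal N^\top z|\le\|\mathcal N\|_F$.

*Proof of Lemma 3.1.* Let $\xi_j$ be the columns of $\Xi$, and let $\rho=3(\sqrt n+\sqrt s)$. For fixed signs, the function $\|\sum_j\epsilon_j(\xi_j\xi_j^\top-I)\|_F$ has second moment at most $2n^2s$. It is $2\rho$-Lipschitz on $\{\|\Xi\|_2\le\rho\}$. Apply Gaussian concentration to a Lipschitz extension, and take a union bound over the signs. With probability at least $3/4$,
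$$\|\Xi\|_2\le\rho,\qquad\max_\epsilon\Big\|\sum_j\epsilon_j(\xi_j\xi_j^\top-I)\Big\|_F\le C(n\sqrt s+s).$$

Let $Q$ project $(\mathbb R^n)^{\otimes d}$ onto $\mathcal V$. Define a linear map $\mathcal N$ by $\langle Z,\mathcal N(pp'^\top)Z'\rangle=\langle Z\otimes p,Q(Z'\otimes p')\rangle$. Its entries are those of $Q$, so $\|\mathcal N\|_F^2\le2r$.

Take $Z=v\otimes Y$, with unit $v\in S^\perp$ and a unit tensor $Y$ of order $d-2$. By the definition of $S$, $\langle Z,\mathcal N(I)Z\rangle\le n\sqrt\gamma$. Hence
$$|Q(Z\otimes\xi_j)|^2\le n\sqrt\gamma+\|\mathcal N(\xi_j\xi_j^\top-I)\|_F.$$
The right side bounds the square of the supremum in $[\xi_j]_{\mathcal V}$. By (A.1), its sum over $j$ is at most $ns\sqrt\gamma+C\sqrt r(n\sqrt s+s)\le Cns\sqrt\gamma$. Also $\|\mathrm P_S\Xi\|_F^2\le\rho^2\dim S\le Cns\sqrt\gamma$. These bounds hold for all $\mathcal V$ at once.

Let $g_j$ be the normalized projection of $\xi_j$ onto $m_j^\perp$. Then $\mathbb E\|G-\Xi/\sqrt n\|_s^2\le C/n$. Markov's inequality and $[p]_{\mathcal V}\le2|p|$ finish the proof. ∎

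## B Proofs for Section 4

*Proof of Lemma 4.1.* For $d=2$ we have $\theta_2=1/4$, $\lambda_2=27/500$ and $\zeta_2=1/5$, and the scalar inequalities are immediate.

For $d\ge3$, evaluate $k$ at $t^{d-1}=1/3$:
$$\theta_d\ge\frac{4/9}{3^{1/(d-1)}-1}\ge\frac{2(d-1)}9\ge\zeta_d,\qquad\delta_d^{-(2d-1)}\le\Big(1+\frac94\big(3^{1/(d-1)}-1\big)\Big)^{2d-1}.$$
For $d=3,\dots,9$ the last expression is, to one decimal,
$$130.0,\quad125.8,\quad125.8,\quad126.6,\quad127.6,\quad128.6,\quad129.5.$$
For $d\ge10$, Bernoulli's inequality bounds it by $3^{9(2d-1)/(4(d-1))}\le3^{19/4}<185$. Since $(1+1/p)^p$ increases with $p$,
$$\lambda_d\ge\Big(\frac54\Big)^4\min\Big(\frac5{131},\frac{19}{185}\Big)>0.09,\qquad\frac{\lambda_d}{(2d-1)(1-1/d)^{2d-2}}\ge\frac{(15/8)^4}{185}>\frac1{15}.$$

For the Hessian, by homogeneity take a unit vector $x=(a,b)$ and put $t=a^2$. Then
$$\nabla^2F/(2d)+\zeta_dI=(1+\zeta_d)I+(2d-2)xx^\top-(2d-1)t^{d-1}e_1e_1^\top.$$
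By the criterion for a rank-one perturbation, this is positive semidefinite if and only if
$$t^{d-1}\Big(\frac{15}{16}t+q(1-t)\Big)\le1,\qquad\text{where } q=\frac{15(2d-1)}{2d+14}.$$
For $d\ge7$ we have $q\le d$, and $t^d+dt^{d-1}(1-t)\le1$ suffices. For $d\le6$ the maximum over $t$ is $\frac qd\big(\frac{8(2d-1)}{15d}\big)^{d-1}$. It equals $1$ for $d=2$, and it is below $0.99$ for $d=3,4,5,6$. ∎

## C Proofs for Section 6

*Proof of Lemma 6.1.* Call a set of matrices *thin* if it is bounded in $\|\cdot\|_s$ and $\langle G,Y\rangle_s=o(1)$ uniformly over its elements and all regular $G$. By Lemma 3.2(2), a thin set has nets of size $e^{o(ns)}$ at every fixed accuracy.

Write $[\cdot]=[\cdot]_{\mathcal U}$ and $S=S(\mathcal U)$. Let $Q$ project $(\mathbb R^n)^{\otimes d}$ onto $\mathcal U$. It is unchanged by permuting the factors of its argument.

*Step 1: splitting a column.* Let $v_j$ minimize $|x_j-v|^2+\gamma^{-1/4}[v]^2$. Put $z_j=x_j-v_j$ and $e_j=\mathrm P_Sx_j$. Comparison with $v=0$ gives $|z_j|\le D$ and $[v_j]\le D\gamma^{1/8}$. Optimality gives $|\langle z_j,p\rangle|\le D\gamma^{-1/8}[p]$ for all $p$. Also $|\langle e_j,p\rangle|\le D[p]$. By regularity, the matrices with columns $z_j$ and $e_j$ range over thin sets as $(X,\mathcal U)$ varies.

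Drop the index, and expand $x^d-z^d=\sum_ix^i\otimes v\otimes z^{d-1-i}$. We have $x-e\in S^\perp$ and $z-e=\mathrm P_{S^\perp}z-\mathrm P_Sv$. By the definition of $[v]$, it follows that
$$T=Q\big(z^d+d\,e^{d-1}\otimes v\big)+o(1).$$
Define a matrix $\Pi$ and a vector $y$ by
$$\langle\Pi p,p'\rangle=d\langle e^{d-1}\otimes p,Q(e^{d-1}\otimes p')\rangle,\qquad\langle y,p\rangle=\langle z^d-d\,e^{d-1}\otimes z,\ Q(e^{d-1}\otimes p)\rangle.$$
Then $T(e^{d-1})=\Pi x+y+o(1)$. Put
$$W=wI+(d-1)|e|^{2d-4}ee^\top-\Pi,\qquad u=T(x^{d-1})-T(e^{d-1})+(d-1)|e|^{2d-2}e.$$
We obtain
$$\Gamma_j=W_jx_j-y_j-u_j+o(1).\tag{C.1}$$
Since $|\langle u_j,p\rangle|\le C[p]$, the matrix with columns $u_j$ ranges over a thin set.

The projector $Q$ is dominated by the projector onto symmetric tensors. Therefore $0\preceq\Pi\preceq|e|^{2d-2}I+(d-1)|e|^{2d-4}ee^\top$, and so $0\preceq W\preceq dwI$. This argument uses only $|e|^{2d-2}\le w$, and it applies to any such $Q$.

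*Step 2: freezing everything except $Q$.* Fix a small $\eta'\le1$. Partition the pairs into $e^{o(ns)}$ classes. Within a class, the matrices with columns $z_j$, $e_j$ and $u_j$ vary by at most $\eta'$ in $\|\cdot\|_s$, and each $w_j$ varies by at most $\eta'$. The last condition costs a factor $(C/\eta')^s=e^{o(ns)}$.

Replace these quantities by those of one member of the class. This changes (C.1) by $O(\eta')$ in $\|\cdot\|_s$, and $0\preceq W_j\preceq d(w_j+1)I$ still holds. Now $y_j(Q)$ and $\Pi_j(Q)$ are fixed linear functions of $Q$, and $\|Q\|_F^2=r$.

*Step 3: freezing $Q$.* By Cauchy–Schwarz in $Q$, the sets $\{(y_j(Q))_j\}$ and $\{(\Pi_j(Q))_j\}$ have Euclidean Gaussian widths at most $C\sqrt{rns}$ and $C\sqrt{rn^2s}$. By Sudakov's inequality and $r\le\gamma s$, each class splits into $e^{o(ns)}$ subclasses with the following property. Each has a representative $Q'$ such that every member $Q$ satisfies, with $\Delta=Q-Q'$,
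$$\sum_j|y_j(\Delta)|^2\le\eta'^2s,\qquad\sum_j\|\Pi_j(\Delta)\|_F^2\le\sqrt\gamma\,ns.$$

*Step 4: the remainder.* It remains to cover the matrices with columns $\Pi_j(\Delta)x_j$ in a subclass. Their Gaussian width is at most $D\,\mathbb E\sup_\Delta\sum_j|\Pi_j(\Delta)\xi_j|$, where the $\xi_j$ are standard Gaussian.

Put $\rho_j=e_j^{2d-2}$. Then $\Pi_j(\Delta)\xi_j=\mathcal N_\Delta(\rho_j\otimes\xi_j)$, where $\mathcal N_\Delta$ is a rearrangement of $d\Delta$. Let $\Sigma=\sum_j\rho_j\rho_j^\top+nI$ and $\bar\rho_j=\Sigma^{-1/2}\rho_j$. Then
$$\|\mathcal N_\Delta(\Sigma^{1/2}\otimes I)\|_F^2=\sum_j\|\Pi_j(\Delta)\|_F^2+nd^2\|\Delta\|_F^2\le C\sqrt\gamma\,ns.$$

For fixed signs, $|\sum_j\epsilon_j\bar\rho_j\otimes\xi_j|$ has mean at most $C\sqrt s$, because $|\bar\rho_j|^2\le C/n$. It is $1$-Lipschitz in $(\xi_j)$, because $\sum_j\bar\rho_j\bar\rho_j^\top\preceq I$. Its maximum over the signs therefore has mean at most $C\sqrt s$.

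By (A.1), the width is at most $C\gamma^{1/4}s\sqrt n$. Sudakov's inequality gives an $\eta'$-net in $\|\cdot\|_s$ of size $e^{o(ns)}$. The list consists of the operators $W(Q')$, each paired with the matrices obtained from the frozen terms of (C.1) and this net. The total error is $O(\eta')+o(1)\le\eta$. ∎

For the last proof we use the Gaussian min-max theorem [7; 15, Theorem II.1 and (21)]. Let $\mathcal S,\mathcal S'$ be compact, let $q$ be continuous, and let $A,\xi,\xi'$ be independent and standard Gaussian. Define
$$\Psi=\min_{h\in\mathcal S}\max_{u\in\mathcal S'}\ u^\top Ah+q(h),\qquad\phi=\min_{h\in\mathcal S}\max_{u\in\mathcal S'}\ |h|\langle\xi',u\rangle-|u|\langle\xi,h\rangle+q(h).$$
Then $\mathbb P(\Psi<t)\le2\mathbb P(\phi\le t)$ for every $t$. If both sets and $q$ are convex, then also $\mathbb P(\Psi>t)\le2\mathbb P(\phi\ge t)$.

*Proof of Lemma 6.2.* Identify $(\mathbb R^{n\times s},\|\cdot\|_s)$ with Euclidean $\mathbb R^p$, where $p=ns$. Let $A$ be the Gaussian matrix of A1. Put $q(H)=\frac12\langle H,WH\rangle+\langle Y,H\rangle$, and let $\mathcal S'$ be the ball of radius $K'/\sqrt p$. Then
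$$\Psi(\mathcal S)=\min_{H\in\mathcal S}\ q(H)+\frac{K'}{\sqrt p}|AH|,\qquad\phi(\mathcal S)=\min_{H\in\mathcal S}\ q(H)+\frac{K'}{\sqrt p}\big(|H||\xi'|-\langle\xi,H\rangle\big)_+.$$
Write $|V|_*=|(\mathrm{Id}+W)^{-1/2}V|$. Let $\mathcal B$ be the ball of radius $K+1$. Let $\mathcal D$ be the compact set of $H$ with $1/K\le|H|\le K$ such that
$$\big|\nabla q(H)-\mu(G-\sqrt\delta H/|H|)\big|_*\ge\varepsilon/2\quad\text{for all regular }G\text{ and all }\mu\in[0,K'].$$
For $\eta\le\varepsilon/2$ it suffices to show that no $H$ as in the lemma lies in $\mathcal D$. We may assume that $\mathcal D$ is nonempty.

*A gap in the auxiliary problem.* Fix a regular $G$, and let $\phi_G(H)=q(H)+K'(\sqrt\delta|H|-\langle G,H\rangle)_+$. For $H\in\mathcal D$ we have $|H+\Delta|\le|H|+\langle H/|H|,\Delta\rangle+K|\Delta|^2/2$. Hence
$$\phi_G(H+\Delta)-\phi_G(H)\le\max_{0\le\mu\le K'}\big\langle\nabla q(H)-\mu(G-\sqrt\delta H/|H|),\Delta\big\rangle+\frac{KK'}2\langle\Delta,(\mathrm{Id}+W)\Delta\rangle.$$
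Let $Z$ be the point of least $|\cdot|_*$-norm on the segment of vectors appearing in the maximum. Take
$$\Delta=-\frac{\varepsilon}{2KK'}\,\frac{(\mathrm{Id}+W)^{-1}Z}{|Z|_*}.$$
Then $H+\Delta\in\mathcal B$, and $\phi_G$ decreases by at least $\alpha:=\varepsilon^2/(8KK')$.

By Lemma 3.1 and concentration, w.h.p. $\xi/\sqrt p$ is within any fixed distance of a regular matrix, and $|\xi'|/\sqrt p$ is within any fixed distance of $\sqrt\delta$. So $\phi(\mathcal D)\ge\phi(\mathcal B)+3\alpha/4$ w.h.p.

The variable $\phi(\mathcal B)$ is $C/\sqrt p$-Lipschitz in $(\xi,\xi')$, so it is within $\alpha/8$ of its mean w.h.p. Apply the first inequality of the min-max theorem on $\mathcal D$ and the second on $\mathcal B$. W.h.p.,
$$\Psi(\mathcal D)\ge\Psi(\mathcal B)+\alpha/2.\tag{C.2}$$
None of these probability bounds depends on $W$ or $Y$.

*Near optimality in the original problem.* W.h.p. the singular values of $A/\sqrt p$ lie in $[(1-\sqrt\delta)/2,3]$. Let $H$ and $V$ be as in the lemma. Then $\mathrm P^\perp V=A^\top u/\sqrt p$ with $|u|\le K'$, and $|\nabla q(H)-\mathrm P^\perp V|\le2\eta$. By convexity, for every $H'\in\mathcal B$,
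$$q(H')+\frac{K'}{\sqrt p}|AH'|\ \ge\ q(H)-C\eta\ \ge\ q(H)+\frac{K'}{\sqrt p}|AH|-C'\eta.$$
If $H\in\mathcal D$, this contradicts (C.2) for small $\eta$. ∎
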